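# THE PRICE OF NOT PLANNING: STEP–ENERGY LAWS FOR SAMPLERS WITH RESTRICTED READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that cannot read an answer from its prompt can still compute the answer in its latent. We determine what this costs. The prompt has $m$ Boolean attributes, each noisy Euler update depends on them through polynomials of degree $r$, and cost is measured by correction energy. If a planner supplies the answer, one step and constant energy suffice. Without a planner, we prove three laws. (1) *Content*: a sampler with $M$ steps and energy $\mathcal E$ reaches only interactions of degree $C(1+C\mathcal E/M)^M$, in every latent dimension. (2) *Adaptive compute*: for fixed $r$, parity cannot be rendered in one step, and its least energy is $\Theta(Mm^{1/(M-1)})$ for $2\le M\le1+\ln m$. (3) *Energy floor*: with unlimited steps, parity at accuracy $a$ costs $(2a-1+o(1))\ln(m/r^2)$ as $m/r^2\to\infty$, while an XOR of small ANDs costs $\Theta(m)$. The lower bounds assume no training objective and no regularity in the latent. The main tool is a random-restriction argument that restores a nearly uniform posterior on the prompt after every update.

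## 1 INTRODUCTION

An instruction can determine an image without stating what the image should show. *Plan Before You Denoise* (Anonymous, 2026; henceforth PBYD) models this situation by velocity fields whose dependence on the prompt lies in a restricted readout space. It proves that the flow-matching optimum ignores the prompt when the answer is orthogonal to that space. Separately, it computes the least correction energy needed once the answer has been disclosed. Its argument that width cannot replace serial steps uses a third model, a chain of random oracles.

A remark in the appendix of PBYD points past these results: two updates that are each linear in the prompt can multiply two bits by storing one in the latent. Flow matching does not select such updates, but another training method might. We therefore ask: *what is the least correction energy when the answer is never disclosed and the control must itself use the restricted readout?*

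**Energy and information.** In a noisy sampler, anything written to the latent must be strong enough to be read back. Correction energy is also twice the KL divergence from the uncontrolled sampler, the type of penalty used in reward fine-tuning (Fan et al., 2023). The question thus asks how far any training method must move a prompt-independent sampler before it executes the instruction.

For fixed readout degree and accuracy, the answer is as follows.

| Instruction | Steps $M$ | Least energy |
|---|---|---|
| Any, with the answer supplied | $1$ | $O(1)$ |
| Parity | $1$ | infeasible |
| Parity | $2\le M\le 1+\ln m$ | $\Theta(Mm^{1/(M-1)})$ |
| Parity | unlimited | $(2a-1+o(1))\ln m$ |
| XOR of ANDs of fan-in $2r+1$ | unlimited | $\Theta(m)$ |

**Contributions.**

- **An accessibility bound for arbitrary controls.** We bound the accuracy of every restricted sampler by the accessibility of the answer at an effective degree determined by steps and energy (Theorem 1).
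- **A tight step–energy law.** We find the cost of parity up to a constant factor, simultaneously for all step counts and latent dimensions (Theorem 2). This separates depth from width within the sampler itself.
- **The cost that steps cannot remove.** We find the leading term for parity, including its dependence on $r$, and give an explicit instruction whose cost has the largest possible order (Theorem 3).

## 2 SETUP

**Prompts and scoring.** Following PBYD, let $A$ be uniform on $\{-1,1\}^m$ and let $Y=f(A)\in\{-1,1\}$. The readout space $\mathcal H_r$ consists of the polynomials in $A$ of degree at most $r$. The accessibility of $Y$ is

$$\mathcal A^{(2)}_{\mathcal H_r}=\sum_{|S|\le r}\widehat f(S)^2.$$

An image $x\in\mathbb R^d$ displays the answer $g_k(x)=\prod_{i\le k}\operatorname{sign}(x_i)$, where $k\le d$.

**Sampler.** Take a grid $1=\sigma_0>\dots>\sigma_M=0$ with steps $h_j=\sigma_j-\sigma_{j+1}$. We add noise to the controlled Euler recursion of PBYD:

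$$X_{j+1}=\omega_jX_j+h_ju_j+\sqrt{h_j}\,\xi_j,\qquad \omega_j=1+h_jb(\sigma_j). \tag{1}$$

Here $X_0,\xi_0,\xi_1,\dots$ are independent standard Gaussians, independent of $A$, and $b$ is any fixed function with $|b|\le2$. This covers the drift of PBYD, with or without the score correction for the added noise.

**Definition 1.** *A* control of degree $r$ *is a sequence of measurable maps $u_j(X_0,\dots,X_j,A)$ whose coordinates lie in $\mathcal H_r$ for each fixed history. It is* memoryless *if $u_j$ depends only on $(X_j,A)$. Its* energy *is*

$$\mathcal E=\mathbb E\sum_{j<M}h_j\|u_j\|^2,$$

*and its* accuracy *is $\Pr(g_k(X_M)=Y)$. Let $\mathcal E^\star_M$ be the infimum energy over all $M$-step grids and degree-$r$ controls of accuracy at least $a$. Put $\mathcal E^\star_\infty=\inf_M\mathcal E^\star_M$.*

Memoryless controls are the fields $\mathcal V_{\mathcal H_r}$ of PBYD. Our lower bounds allow the full history.

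**Why noise is needed.** Without noise, an arbitrarily small multiple of $\sum_i2^{-i}A_i$ in the first update makes $A$ recoverable from $(X_0,X_1)$. The next update can undo this displacement, and the sampler can then proceed as if $Y$ had been disclosed. In exact arithmetic, a planner therefore saves at most one update. The noise in (1) removes this use of unlimited precision. If its amplitude is multiplied by $\nu>0$, our lower bounds hold for $\mathcal E/\nu^2$.

## 3 THEORETICAL ANALYSIS

### 3.1 Content constraint: which interactions energy can reach

**Theorem 1** (Effective degree). *For every $r\ge1$ and $\varepsilon>0$ there is $C=C(r,\varepsilon)$ with the following property. Take a degree-$r$ control with $M$ steps and finite energy $\mathcal E$, and set*

$$r_{\rm eff}=C\Big(1+\frac{C\mathcal E}{M}\Big)^{M}.$$

*For every $f$ and every decision $\widehat Y\in\{-1,1\}$ computed from the trajectory,*

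$$2\Pr(\widehat Y=Y)-1\le\sqrt{\mathcal A^{(2)}_{\mathcal H_{r_{\rm eff}}}}+\varepsilon. \tag{2}$$

The constant does not depend on $m$, $d$ or the grid. The form of $r_{\rm eff}$ is optimal: for large $\mathcal E$, Lemma 7 lets a decision read the parity of $c(1+c\mathcal E/M)^M$ attributes with accuracy $0.99$, for a constant $c>0$.

**Proof idea.** An observer follows the posterior of $A$. After each update, we reveal random attributes until the posterior is nearly uniform on the remaining subcube. An update of energy $\eta$ shrinks the dimension of that subcube by a factor of order $1+\eta$, in the sense of a fractional moment. Because the revealing is adaptive, these factors multiply with no union bound over steps.

### 3.2 Adaptive-compute constraint: what each step saves

**Theorem 2** (Step–energy law). *Fix $r,k\ge1$ and $a\in(1/2,1)$, and let $f(A)=\prod_iA_i$. There are $c,C,m_0>0$, depending only on $(r,k,a)$, such that the following holds for all $m\ge m_0$ and $d\ge k$. No one-step control has accuracy $a$. For every $M\ge2$,*

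$$c\,Lm^{1/L}\le\mathcal E^\star_M\le C\,Lm^{1/L},\qquad L=\min\{M-1,\ln m\}. \tag{3}$$

*A memoryless control of degree one attains the upper bound.*

Thus two, three and four steps cost $\Theta(m)$, $\Theta(m^{1/2})$ and $\Theta(m^{1/3})$. The construction uses $M-1$ steps to refine an estimate of $\sum_iA_i$ in one latent coordinate, and the last step to render its parity. Additional coordinates save at most a constant factor.

### 3.3 Energy constraint: what no number of steps saves

**Theorem 3** (Energy floor). *Fix $k\ge1$ and $a\in(1/2,1)$.*

1. *For every $\varepsilon>0$ there is $C=C(k,a,\varepsilon)$ such that, for parity and all $1\le r\le m$,*

$$(2a-1)\ln\Big(1+\frac m{r^2}\Big)-4\le\mathcal E^\star_\infty\le(2a-1+\varepsilon)\ln\Big(1+\frac m{r^2}\Big)+C. \tag{4}$$

2. *Every $f$ satisfies $\mathcal E^\star_\infty\le2m\ln2+C(k,a)$. For fixed $r$, the XOR of $m/(2r+1)$ disjoint ANDs of fan-in $2r+1$ satisfies $\mathcal E^\star_\infty\ge c(r,a)\,m$ for large $m$, where $c(r,a)>0$.*

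Parity has zero accessibility for every $r<m$. Nevertheless, its energy stays bounded exactly when $r=\Omega(\sqrt m)$. The second instruction has only two layers of gates, yet it costs as much as copying the whole prompt into the latent, up to a constant factor.

## 4 CONCLUSION

Noisy sampler steps can compute interactions that the readout cannot express, and their cost follows a tight law for parity. Each additional step lowers the exponent of the energy until a logarithmic floor is reached. Width does not have this effect, and some shallow instructions retain a linear cost at every step count.

These results concern the best admissible control. Our constructions choose their grid, and the construction for (4) uses the history. Like the energy theorem of PBYD, they control the displayed answer and make no claim about the rest of the image distribution. We do not show that a particular training algorithm finds them.

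## A RELATED WORK

### A.1 What denoising steps can compute

PBYD is the closest work and supplies our readout class, scorer and energy. Liu (2025) shows that exact shallow scores confine a sampler to $\mathsf{TC}^0$, whereas unconstrained drifts can simulate Turing machines. Diaz Chao et al. (2026) give a related obstruction for deterministic video prediction. Zhang et al. (2026) prove a constant-depth collapse for bounded Lipschitz flows and show that self-conditioning escapes it.

These obstructions rely on optimality, exactness or regularity of the field. Our bounds require none of these and allow the control to use its entire history. Xun & Price (2026) and Kou & Wang (2026) bound a different resource, namely oracle queries or rounds needed to sample an unknown distribution.

### A.2 Random restrictions and threshold functions

The exponent in Theorem 2 parallels Håstad's (1986) parity bound, and Theorem 1 parallels the Fourier concentration theorem of Linial et al. (1993). Our restrictions simplify a posterior distribution in place of a circuit.

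We use the threshold-function bounds of Aspnes et al. (1994) and Harsha et al. (2009). The hardness of XORs of ANDs for low-degree thresholds comes from Babai et al. (1992) and Nisan (1993). OpenAI (2026) recently obtained the optimal order of average sensitivity for a single polynomial threshold. Inserting that result into our level-set argument gives only a logarithmic energy bound for parity. The polynomial bounds in Theorem 2 come from Proposition 1, which to our knowledge is new.

### A.3 Feedback and localization

Lemma 7 adapts the feedback code of Schalkwijk & Kailath (1966). Gaussian observations and coordinate revealing are standard localization schemes (Chen & Eldan, 2022), and our lower bound alternates between them. The use of derivatives of all orders to control a polynomial locally is familiar from work on pseudorandom generators, including Kelley & Meka (2022).

## B THEORETICAL ANALYSIS AND PROOFS

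### B.1 Preliminaries

**Notation.** Let $\mathsf U$ be the uniform measure on the cube under discussion. Write

$$\partial_ic(x)=\tfrac12\big(c(x^{i\to1})-c(x^{i\to-1})\big),\qquad \partial_S=\prod_{i\in S}\partial_i,\qquad \|\nabla c\|^2=\sum_i\|\partial_ic\|^2.$$

The *roughness* of a probability measure $\mu$ on a cube is

$$\Psi(\mu)=\sum_{\text{edges }\{x,y\}}\big(\sqrt{\mu(x)}-\sqrt{\mu(y)}\big)^2.$$

We use four known results.

- **(H)** If $p\in\mathcal H_r$ and $t\ge2$, then $\|p\|_t\le(t-1)^{r/2}\|p\|_2$ under $\mathsf U$ (O'Donnell, 2014, Chapter 9).
- **(LS)** The log-Sobolev inequality gives $\mathrm{KL}(\mu\|\mathsf U)\le\Psi(\mu)$ (O'Donnell, 2014, Chapter 10). By Pinsker's inequality, $\mathrm{TV}(\mu,\mathsf U)\le\sqrt{\Psi(\mu)/2}$.
- **(NS)** Resampling each coordinate of a uniform input with probability $\delta$ changes $\mathbf 1\{p>0\}$, for $p\in\mathcal H_D$, with probability at most $C_D\delta^{1/(4D+6)}$ (Harsha et al., 2009, Theorem 1.3).
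- **(BNS)** Let $z$ be a uniform $n\times K$ binary matrix and $f(z)=(-1)^{\sum_i\prod_lz_{il}}$. Suppose each complex function $\phi_l$ has modulus at most one and does not depend on column $l$. Then $|\mathbb E f\prod_l\phi_l|\le(1-2^{1-K})^{n/2^K}$. This is the repeated Cauchy–Schwarz bound of Babai et al. (1992).

Assume $\mathcal E<\infty$ and put $c_j=\sqrt{h_j}\,u_j$. Given the history, observing $X_{j+1}$ is equivalent to observing

$$Z_j=\frac{X_{j+1}-\omega_jX_j}{\sqrt{h_j}}=c_j(A)+\xi_j,\qquad\text{and}\qquad\mathcal E=\sum_j\mathbb E\|c_j(A)\|^2. \tag{5}$$

Let $T$ be the trajectory, $P_x$ its law given $A=x$, and $\rho_T$ the posterior density of $A$ with respect to $\mathsf U$. Write $\beta=2a-1$.

**Lemma 1** (Posterior structure). *We have $\ln\rho_T\in\mathcal H_{2r}$ and*

$$\mathbb E\int_1^\infty\mathbb E_{\mathsf U}(\rho_T-t)_+\,\frac{dt}t\le\frac{\mathcal E}2.$$

*Proof.* Let $P^0$ be the uncontrolled law. Then

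$$\ln\frac{dP_x}{dP^0}=\sum_j\Big(\langle c_j(x),Z_j\rangle-\tfrac12\|c_j(x)\|^2\Big).$$

For fixed $T$, this has degree at most $2r$ in $x$. It also gives $I(A;T)\le\mathbb E\,\mathrm{KL}(P_A\|P^0)=\mathcal E/2$. Finally, $\int_1^\infty(\rho-t)_+\,dt/t\le\rho\ln\rho-\rho+1$, and the right side averages to $I(A;T)$. □

**Lemma 2** (Aspnes et al., 1994). *Let $\chi$ be parity on $n\ge1$ bits. If $p\in\mathcal H_D$ has no zero on the cube, then $|\mathbb E_{\mathsf U}\chi\operatorname{sign}p|\le(D+1)/\sqrt n$.*

*Proof.* We may assume $D<n$. Put $t=\lfloor(n-D-1)/2\rfloor$. If $\chi p<0$ at fewer than $\dim\mathcal H_t$ points, some nonzero $q\in\mathcal H_t$ vanishes at all of them. Then $\mathbb E\chi pq^2>0$, which contradicts $\deg(pq^2)<n$.

The correlation is therefore at most $1-2^{1-n}\dim\mathcal H_t$. This is the mass of at most $D+1$ Hamming layers, each of mass at most $n^{-1/2}$. The same argument applies to $-p$. □

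**Lemma 3** (Level-set bound). *Let $\alpha=\max_{p\in\mathcal H_{2r}}|\mathbb E_{\mathsf U}f\mathbf 1\{p>0\}|$. Accuracy $a$ requires $\mathcal E\ge2\beta\ln(1/\alpha)-2$. For parity, it requires*

$$\mathcal E\ge\beta\ln(1+m/r^2)-4. \tag{6}$$

*Proof.* Let $B_T=|\mathbb E_{\mathsf U}f\rho_T|$. Accuracy $a$ implies $\mathbb EB_T\ge\beta$. By Lemma 1, every superlevel set of $\rho_T$ has the form $\{p>0\}$ with $p\in\mathcal H_{2r}$. Integrating over levels up to $t$ gives

$$B_T\le t\alpha+\mathbb E_{\mathsf U}(\rho_T-t)_+.$$

Integrate this against $dt/t$ on $[1,1/\alpha]$ and apply Lemma 1. The result is $\beta\ln(1/\alpha)\le1+\mathcal E/2$.

For parity, subtract a small constant from $p$ to remove its zeros. Lemma 2 then gives $\alpha\le3r/(2\sqrt m)$. Together with $\mathcal E\ge0$ and $2+\ln(9/4)+\ln2<4$, this proves (6). □

### B.2 Content constraint: Theorem 1

Throughout this subsection, $\theta=1/(2r)$ and $0<\tau\le81^{-r}/32$.

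**Lemma 4** (Gaussian observation). *Let $x\sim\mu$ and $Z=c(x)+\xi$, where $c$ is any vector-valued function and $\xi$ is an independent standard Gaussian. The posterior $\mu_Z$ satisfies*

$$\mathbb E\Psi(\mu_Z)\le\Psi(\mu)+\tfrac12\mathbb E_\mu\|\nabla c\|^2.$$

*Proof.* Let $\phi$ be the Gaussian density. Since $\Psi$ is homogeneous of degree one, an edge $\{x,y\}$ contributes to $\mathbb E\Psi(\mu_Z)$ the amount

$$\int\Big(\sqrt{\mu(x)\phi(z-c(x))}-\sqrt{\mu(y)\phi(z-c(y))}\Big)^2dz.$$

This exceeds its contribution to $\Psi(\mu)$ by

$$2\sqrt{\mu(x)\mu(y)}\,\big(1-e^{-\|c(x)-c(y)\|^2/8}\big).$$

For an edge in direction $i$, the excess is at most $\frac12(\mu(x)+\mu(y))\|\partial_ic(x)\|^2$. Sum over edges. □

The gradient term can be dominated by rare prompts, even when $\mu$ is nearly uniform. We handle this by first giving the observer a noisy measurement of the local size of $c$.

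**Lemma 5** (One update). *Suppose $\Psi(\mu)\le\tau$ and $c$ has degree at most $r$. Put*

$$\eta=\mathbb E_\mu\|c\|^2,\qquad\Gamma(x)=1+\sum_S\|\partial_Sc(x)\|^2,$$

*where the sum includes $S=\varnothing$. Draw $x\sim\mu$ and observe $\zeta=\ln\Gamma(x)+N$ and $Z=c(x)+\xi$, with independent standard Gaussian noises. The resulting posterior $\mu'$ satisfies*

$$\mathbb E\,\Psi(\mu')^\theta\le C_r(1+\eta)^\theta.$$

*Proof.* The argument has four steps.

**Step 1: The uniform mean of $\Gamma$.** Let $W=\|c\|^2$. By (H) and the triangle inequality, $\|W\|_2\le3^r\mathbb E_{\mathsf U}W$. The Paley–Zygmund inequality gives

$$\mathsf U\big(W\ge\tfrac12\mathbb E_{\mathsf U}W\big)\ge9^{-r}/4.$$

By (LS), $\mathrm{TV}(\mu,\mathsf U)\le9^{-r}/8$. Hence $\mathbb E_{\mathsf U}W\le16\cdot9^r\eta$, and Parseval's identity yields

$$\bar\Gamma:=\mathbb E_{\mathsf U}\Gamma\le1+2^r\mathbb E_{\mathsf U}W\le1+16\cdot18^r\eta. \tag{7}$$

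**Step 2: A fractional moment under $\mu$.** The function $\Gamma$ is a sum of squares of polynomials of degree at most $r$. So (H) gives $\|\Gamma\|_t\le(2t)^r\bar\Gamma$ for $t\ge1$. Thus $V=(\Gamma/\bar\Gamma)^{1/r}$ satisfies $\|V\|_t\le2t$, and the exponential series gives $\mathbb E_{\mathsf U}e^{V/(4e)}\le2$. By the variational inequality for relative entropy and (LS),

$$\mathbb E_\mu V\le4e(\tau+\ln2)\le8. \tag{8}$$

**Step 3: The effect of observing $\zeta$.** Let $F=(1,(\partial_Sc)_S)$, so that $\|F\|^2=\Gamma$. We have $\|\partial_iF\|^2=\sum_{S\ni i}\|\partial_Sc\|^2$. Consequently $\|\partial_iF\|\le\|F\|$ and $\|\nabla F\|^2\le r\Gamma$ everywhere.

Across an edge in direction $i$, the norm $\|F\|$ changes by at most $2\|\partial_iF\|$. Its two values are therefore within a factor of three. It follows that

$$|\partial_i\ln\Gamma|\le\frac{6\|\partial_iF\|}{\|F\|},\qquad\|\nabla\ln\Gamma\|^2\le36r.$$

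Lemma 4 now gives $\mathbb E\Psi(\mu_\zeta)\le19r$.

**Step 4: The effect of observing $Z$.** Since $\|\nabla c\|^2\le\Gamma$, a second use of Lemma 4 gives

$$\mathbb E[\Psi(\mu')\mid\zeta]\le\Psi(\mu_\zeta)+\mathbb E[\Gamma(x)\mid\zeta].$$

Because $\Gamma(x)=e^{\zeta-N}$, the last term equals $\Gamma(x)Q$, where $Q=e^N\mathbb E[e^{-N}\mid\zeta]$. Cauchy–Schwarz gives $\mathbb EQ\le e^2$. Using $2\theta=1/r\le1$ and (8),

$$\mathbb E(\Gamma Q)^\theta\le(\mathbb E_\mu\Gamma^{1/r})^{1/2}(\mathbb EQ^{1/r})^{1/2}\le e\sqrt8\,\bar\Gamma^\theta.$$

Concavity and subadditivity of $t^\theta$ now give $\mathbb E\Psi(\mu')^\theta\le(19r)^\theta+8\bar\Gamma^\theta$. Apply (7). □

**Lemma 6** (Restoring uniformity). *Draw $x\sim\mu$ on an $n$-dimensional cube. Reveal its coordinates in an independent uniformly random order. Stop as soon as the posterior on the remaining subcube has roughness at most $\tau$. If $n'$ coordinates remain, then*

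$$\mathbb E\Big(\frac{n+1}{n'+1}\Big)^\theta\le2\Big(1+\frac{2\Psi(\mu)}\tau\Big)^\theta.$$

*Proof.* Roughness is zero in dimension zero, so the procedure stops, and we may assume $n\ge1$. Let $\mu^{(l)}$ be the posterior with $l$ coordinates remaining when revealing is continued without stopping. Each direction remains with probability $l/n$. By homogeneity,

$$\mathbb E\Psi(\mu^{(l)})=\frac ln\Psi(\mu). \tag{9}$$

Fix $t>1$ and put $l=\lfloor(n+1)/t\rfloor\le n$. If $(n+1)/(n'+1)\ge t$, then $n'<l$, so $\Psi(\mu^{(l)})>\tau$. By (9), this has probability at most $2\Psi(\mu)/(\tau t)$.

The ratio thus has tail at most $\min\{1,B/t\}$, where $B=1+2\Psi(\mu)/\tau$. Its $\theta$-th moment is at most $B^\theta/(1-\theta)\le2B^\theta$. □

**The observer.** Draw an independent uniform ordering of the attributes. Before update $j$, the observer's information $\mathcal F_j$ consists of $X_0,\dots,X_j$, the earlier auxiliary measurements, and the indices and values of the revealed attributes. Let $\mu_j$ be its posterior on the $n_j$ remaining attributes. Initially $\mu_0=\mathsf U$ and $n_0=m$.

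At update $j$, restrict $c_j$ to the current subcube and give the observer both measurements of Lemma 5, the second being $Z_j$. Then reveal attributes as in Lemma 6. None of this changes the sampler. Stopping depends only on information already revealed, so the unused part of the ordering remains uniform and independent of $A$.

**Proposition 1** (Restriction bound). *The observer has $\Psi(\mu_j)\le\tau$ for all $j$. There is $C_1=C_1(r,\tau)$ such that, for each $1\le R\le M$, with probability at least $1-\tau$,*

$$\frac{m+1}{n_R+1}\le\Big[C_1\Big(1+\frac{\mathcal E}R\Big)\Big]^R. \tag{10}$$

*Proof.* The first claim holds by construction. Put $\eta_j=\mathbb E[\|c_j(A)\|^2\mid\mathcal F_j]$. Lemmas 5 and 6 give $C_0=C_0(r,\tau)$ with

$$\mathbb E\Big[\Big(\frac{n_j+1}{n_{j+1}+1}\Big)^\theta\,\Big|\,\mathcal F_j\Big]\le[C_0(1+\eta_j)]^\theta.$$

Hence

$$G_j=\Big(\frac{m+1}{n_j+1}\Big)^\theta\prod_{i<j}[C_0(1+\eta_i)]^{-\theta}$$

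is a nonnegative supermartingale with $G_0=1$. By Markov's inequality, with probability at least $1-\tau$ we have both $G_R\le2/\tau$ and $\sum_{j<R}\eta_j\le2\mathcal E/\tau$. On that event, the arithmetic–geometric mean inequality gives

$$\frac{m+1}{n_R+1}\le(2/\tau)^{2r}\,C_0^R\Big(1+\frac{2\mathcal E}{\tau R}\Big)^R.$$

Take $C_1=C_0(2/\tau)^{2r+1}$. □

*Proof of Theorem 1.* Obtain $A'$ by resampling each coordinate of $A$ with probability $\delta=1/r_{\rm eff}$. Put $\Delta=\mathbb E\,\mathrm{TV}(P_A,P_{A'})$ and $\kappa=\varepsilon^2/4$. We first show that $\Delta\le\kappa$ when $C$ is large enough.

**Step 1: The case $\mathcal E\ge M$.** Realize the resampled set $J$ as the last $l$ entries of the observer's ordering, with $l\sim\mathrm{Bin}(m,\delta)$ independent. Let $\bar P$ be the law of $T$ given $(J,A_{J^c})$. Then

$$\Delta\le2\,\mathbb E\,\mathrm{TV}(P_A,\bar P)=2\,\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(A_J\mid T,J,A_{J^c}),\mathsf U\big).$$

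The equality holds because both expectations are the distance between the conditional joint law of $(A_J,T)$ and the product of its marginals. By convexity, conditioning also on $\mathcal F_M$ can only increase the last expression.

On $\{l\le n_M\}$, equation (9) and (LS) bound the resulting expected distance by $\sqrt{\tau/2}$. Proposition 1 and Markov's inequality for $l$ give

$$\Pr(l>n_M)\le\tau+\delta(2C_1\mathcal E/M)^M.$$

For $C\ge2C_1$ we obtain $\Delta\le2(\sqrt{\tau/2}+\tau+1/C)$. Choose $\tau$ small and then $C$ large.

**Step 2: The case $\mathcal E<M$.** We have $\Delta=\frac12\mathbb E|\rho_T(A)-\rho_T(A')|$, where $T$ is now drawn from its marginal independently of $(A,A')$. Truncate $\rho_T$ at $K>1$. Apply (NS) to its level sets below $K$, and Lemma 1 to the excess. This gives

$$\Delta\le C_{2r}K\delta^{1/(8r+6)}+\frac{\mathcal E}{2\ln K}.$$

Take $\ln K=(1+\mathcal E)/\kappa$. Then $\Delta\le\kappa$ whenever $\delta\le e^{-C'(1+\mathcal E)}$, for some $C'=C'(r,\varepsilon)$. Convexity gives $e^{C'\mathcal E}\le(1+e^{C'}\mathcal E/M)^M$, so $C\ge e^{C'}$ suffices.

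**Step 3: Fourier concentration.** Let $F(x)=\mathbb E[\widehat Y\mid A=x]$. Since $|F(x)-F(y)|\le2\,\mathrm{TV}(P_x,P_y)$,

$$\sum_{|S|>1/\delta}\widehat F(S)^2\le2\sum_S\big(1-(1-\delta)^{|S|}\big)\widehat F(S)^2=\mathbb E(F(A)-F(A'))^2\le4\Delta\le\varepsilon^2.$$

The left side of (2) equals $\langle f,F\rangle$. Split this inner product at degree $r_{\rm eff}$ and apply Cauchy–Schwarz to both parts. □

### B.3 Adaptive-compute constraint: Theorem 2

**Lemma 7** (Writing a statistic). *Let $S\in\mathcal H_1$ satisfy $\mathbb ES^2\le1$, and let $0<s<1$ and $R\ge1$. There are $R$ initial steps of total length at most $1/2$, and a memoryless degree-one control on the first coordinate, such that*

$$\mathbb E(X_{R,1}-S)^2\le3s^2,\qquad\text{energy}\le(R+4)(s^{-2/R}-1)+60.$$

*The same bounds hold conditionally on $|X_{0,1}|\le t$, for any $t>0$.*

*Proof.* Put $\gamma=s^{2/R}$ and $e_j=X_{j,1}-S$. Choose

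$$h_j=\tfrac12(1-\gamma)\gamma^{j+1},\qquad u_{j,1}=-\frac{1-\gamma}{h_j}e_j-b(\sigma_j)X_{j,1}.$$

Then $e_{j+1}=\gamma e_j+\sqrt{h_j}\,\xi_{j,1}$. With or without the conditioning, $\mathbb Ee_0^2\le2$. Induction gives

$$\mathbb Ee_j^2\le2\gamma^{2j}+\tfrac12\gamma^j.$$

This proves the error bound and shows that $\mathbb EX_{j,1}^2\le9$. Expanding the square in the energy and using Cauchy–Schwarz,

$$h_j\mathbb Eu_{j,1}^2\le\frac{1-\gamma}\gamma(1+4\gamma^j)+19(1-\gamma)\gamma^{j/2}+36h_j.$$

The sum over $j<R$ is at most $R(\gamma^{-1}-1)+4/\gamma+38+18$. □

**Rendering a decision.** Suppose that $\widehat Y$ is known from the history before a last step of length $h\ge1/4$. On the first $k$ coordinates, choose

$$hu=B(\widehat Y,1,\dots,1)-\omega X. \tag{11}$$

This control has degree zero. The image displays $\widehat Y$ except with probability at most $k/B^2$. If these coordinates have second moments at most $V$, the energy is $O(k(B^2+V))$. Uncontrolled coordinates have bounded second moments, since every product of distinct $|\omega_j|$ is at most $e^2$. When a planner supplies $Y$, (11) is the one-step construction in the introduction.

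*Proof of Theorem 2.*

**Step 1: Upper bound.** Put $R=M-1\ge1$, $\varepsilon=(1-a)/2$ and $S=m^{-1/2}\sum_iA_i$. The values of $S$ are $2/\sqrt m$ apart and determine parity. Apply Lemma 7 with $s^2=\varepsilon/(3m)$. By Chebyshev's inequality, rounding $X_{R,1}$ recovers $S$ except with probability $\varepsilon$. Render its parity by (11), with error at most $\varepsilon$.

This control is memoryless and has energy at most

$$5R\big((3m/\varepsilon)^{1/R}-1\big)+C(k,a).$$

The expression is decreasing in $R$, so replacing $R$ by $L$ gives the upper bound in (3).

**Step 2: The last update needs a small subcube.** Take any control of accuracy at least $a$. Run the observer for $R=M-1\ge0$ updates, with $\tau=\min\{81^{-r},\beta^2\}/32$.

Condition on $\mathcal F_R$ and on the last noise $\xi_R$. The law of $A$ is still $\mu_R$. The displayed answer is the sign of a polynomial in $A$ of degree at most $kr$, which almost surely has no zero on the cube. By Lemma 2 and (LS), when $n_R\ge1$ its conditional correlation with parity is at most

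$$\frac{kr+1}{\sqrt{n_R}}+\sqrt{2\tau}.$$

This is at most $\beta/2$ when $n_R\ge n_*:=\lceil16(kr+1)^2/\beta^2\rceil$. The overall correlation is at least $\beta$, so

$$\Pr(n_R<n_*)\ge\beta/2. \tag{12}$$

If $M=1$, then $n_R=m$. Thus (12) rules out one-step controls when $m\ge n_*$.

**Step 3: Lower bound.** Let $R\ge1$. Since $\tau<\beta/2$, the events in (10) and (12) intersect. Therefore

$$1+\mathcal E/R\ge m^{1/R}/C_2,\qquad C_2=C_1n_*\ge2.$$

If $m^{1/R}\ge2C_2$, then $L=R$ and $\mathcal E\ge Lm^{1/L}/(2C_2)$. Otherwise $Lm^{1/L}\le2C_2\ln m$, while (6) gives $\mathcal E\ge\frac\beta2\ln m$ for large $m$. Both cases give (3). □

### B.4 Energy constraint: Theorem 3

*Proof of part 1.* The lower bound is (6). For the upper bound, fix a small $\varepsilon_0>0$. We first construct a control with error at most $4\varepsilon_0$ and energy at most $\ln(1+m/r^2)+C(k,\varepsilon_0)$. For $r=1$, the construction in Theorem 2 does this when $R$ is large. Assume $r\ge2$ and put $\ell=\lfloor r/2\rfloor$.

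**Step 1: Locate the Hamming weight.** Let $w=\#\{i:A_i=-1\}$. Apply Lemma 7 to $S=m^{-1/2}\sum_iA_i$ with

$$s^2=\varepsilon_0\min\{1,\ell^2/m\}/432.$$

For large $R$, the energy is at most $\ln s^{-2}+61\le\ln(1+m/r^2)+C(\varepsilon_0)$.

Let $\widehat w$ be an integer nearest to $(m-\sqrt mX_{R,1})/2$, and put $y=12(w-\widehat w)/\ell$. Given the history, $y$ is affine in $A$. Since $|w-\widehat w|\le\sqrt m\,|X_{R,1}-S|$, we have $\mathbb Ey^2\le\varepsilon_0$.

**Step 2: Reject outliers.** We will interpolate parity near $\widehat w$. The interpolant is large far from $\widehat w$, so we first test for that possibility. Define

$$t_i=2-2^{-i},\qquad v_i=(y/t_i)^{4^i},\qquad I=\lfloor\log_4r\rfloor.$$

For $i=0,\dots,I$, use one update with signal $v_i$ in the first coordinate of (5). Its degree is at most $r$. The test passes if the observed value $v_i+\xi$ has magnitude at most $\Lambda+i$, where $\Lambda$ is a constant chosen below. After a failed test, set all further controls to zero.

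Since $t_i/t_{i+1}\le1-2^{-i-2}$, we have $v_{i+1}\le e^{-2^i}v_i^4$. Passing test $i$ implies $|v_i|\le\Lambda+i+|\xi|$. Hence

$$\mathbb E[v_{i+1}^2;\ \text{test }i\text{ passes}]\le e^{-2^{i+1}}\,\mathbb E(\Lambda+i+|\xi|)^8. \tag{13}$$

The right side is summable, and $\mathbb Ev_0^2\le\varepsilon_0$. All tests together therefore cost at most $C(\Lambda)$.

**Step 3: Interpolate.** Let $p$ have degree at most $2\ell$ and satisfy $p(w)=(-1)^w$ at the integers with $|w-\widehat w|\le\ell$. At any other integer, Lagrange's formula gives

$$|p(w)|\le\sum_{j=-\ell}^{\ell}\frac{(2|w-\widehat w|)^{2\ell}}{(\ell+j)!\,(\ell-j)!}=\frac{(4|w-\widehat w|)^{2\ell}}{(2\ell)!}\le(|y|/2)^{2\ell}\le v_{I+1}.$$

The last inequality uses $|y|>12$, $t_{I+1}<2$ and $2\ell<4^{I+1}$. Thus $|p(w)|\le1+v_{I+1}$ for every prompt.

If all tests pass, send the signal $\Lambda p(w)$ and let $\widehat Y$ be the sign of the observation. By (13) with $i=I$, this costs at most $C(\Lambda)$.

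Give these $I+2$ updates total length $1/4$. Their energy is bounded, so Cauchy–Schwarz shows that the first coordinate retains a bounded second moment. We can therefore render $\widehat Y$ by (11) with error $\varepsilon_0$ at bounded cost.

The event $|y|\le1$ has probability at least $1-\varepsilon_0$. On it, $|v_i|\le1$ for all $i$ and $p(w)=Y$. Choose $\Lambda$, depending only on $\varepsilon_0$, so that

$$\sum_{i\ge0}\Pr(|\xi|>\Lambda+i-1)\le\varepsilon_0.$$

A false rejection and a wrong sign of $\widehat Y$ then each have probability at most $\varepsilon_0$. The total error is at most $4\varepsilon_0$.

**Step 4: Match the target accuracy.** Run this control only on an event $\{|X_{0,1}|\le t\}$ of probability $\pi=\min\{1,\beta+\varepsilon\}$, allowing $t=\infty$. Use zero control otherwise. The preceding bounds hold conditionally, by Lemma 7.

Parity is balanced, so the accuracy is at least $\frac12+\pi(\frac12-4\varepsilon_0)$. Since $\pi>\beta$, this is at least $a$ for small $\varepsilon_0$. The energy is at most $\pi\ln(1+m/r^2)+C$. □

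*Proof of part 2.* The statistic $S=\sum_i2^{-i}A_i$ determines $A$, and its values are $2^{1-m}$ apart. Apply Lemma 7 with $s^2=\varepsilon_04^{-m}/3$ and large $R$, where $\varepsilon_0=(1-a)/2$. Rounding recovers $A$ except with probability $\varepsilon_0$. Rendering $f(A)$ by (11) proves the upper bound.

For the lower bound, put $K=2r+1$ and $n=m/K$. Arrange the attributes in an $n\times K$ matrix with one AND in each row. We bound the quantity $\alpha$ in Lemma 3.

Let $N_0=\dim\mathcal H_{2r}\le(m+1)^{2r}$. Any set $\{p>0\}$ can be represented with $p\ge1$ on the set and $p\le-1$ off it. Apply Cramer's rule at a vertex of this system of inequalities and clear denominators. This gives an integer-valued representative with $|p|\le N:=N_0\cdot N_0!$.

The indicator of an interval in $\mathbb Z_{2N+1}$ has Fourier coefficients of total magnitude $O(\ln N)$. Consequently,

$$|\mathbb Ef\mathbf 1\{p>0\}|\le O(\ln N)\max_{t\in\mathbb R}|\mathbb Efe^{\mathrm itp}|.$$

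Each monomial of $p$ omits a column, so $e^{\mathrm itp}$ factors as required by (BNS). Therefore $\alpha\le m^{O(r)}\exp(-2n/4^K)$, and Lemma 3 gives

$$\mathcal E\ge\frac{4\beta m}{K4^K}-O(r\ln m).$$

For fixed $r$ and large $m$, this is at least $c(r,a)\,m$. □
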